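# Optimality Conditions in Bilevel Programming with Degenerate Smooth Convex Lower-Level Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rule of Dempe, Dutta and Mordukhovich for optimistic bilevel programs requires all abnormal multipliers to vanish. We weaken this requirement for lower-level problems whose data are convex in the follower's variable for all nearby parameters, have Lipschitz second derivatives, and satisfy the linear independence constraint qualification. The leader's feasible set may be any closed set. Abnormal multipliers are allowed under three conditions: they do not involve the leader's constraint, the follower's solution is unique along them, and along the critical ones the leader's cost increases at most like the square root of the increment of the follower's Lagrangian. The exponent 1/2 cannot be lowered. For fully convex lower-level problems of this class with a unique solution, and a leader's cost affine in the follower's variable, the hypotheses reduce to a sign condition at one point. In that case no weaker condition on the data at the reference parameter suffices.

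## 1 Introduction

This paper studies multiplier rules for bilevel programs in which the follower's problem is convex but has a singular Hessian. Given the leader's decision $x\in\mathbb R^n$, the follower solves
$$\min_y f(x,y)\quad\text{subject to}\quad y\in K(x)\subseteq\mathbb R^m .$$
Let $S(x)$ be the solution set. We consider the optimistic problem (BPO):
$$\min_{x,y}F(x,y)\quad\text{subject to}\quad x\in X,\ y\in S(x).$$
The lower level is *partially convex* if it is a convex problem in $y$. It is *fully convex* if its data are jointly convex in $(x,y)$.

Write $N_K(x,y)=N_{K(x)}(y)$. At a local solution $(\bar x,\bar y)$, with all derivatives taken at that point, consider the system
$$\begin{gathered}
-\alpha\nabla_xF=u-(\nabla^2_{xy}f)^Tz+\gamma,\qquad -\alpha\nabla_yF=w-(\nabla^2_{yy}f)^Tz,\\
(u,w,z)\in N_{\operatorname{gph}N_K}(\bar x,\bar y,-\nabla_yf),\qquad \gamma\in N_X(\bar x).
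\end{gathered}\tag{1}$$
Its solutions for $\alpha=0$ are the *abnormal multipliers*. For partially convex lower levels, Dempe, Dutta and Mordukhovich [4, Theorem 3.5] obtain a solution with $\alpha=1$ when all abnormal multipliers vanish. For fully convex lower levels, [4, Theorem 4.2] gives a rule without second derivatives under the partial calmness condition of Ye and Zhu [22].

Several weaker qualification conditions are known for rules of type (1). They include calmness of the constraint system (Ye and Ye [21]), the Guignard condition (Flegel, Kanzow and Outrata [6]) and asymptotic regularity (Mehlitz [16]). Gfrerer and Ye [7, 8] give criteria for calmness and sharper conclusions, and Harder [10] sharpens the conclusion under the Guignard condition. Bai, Yao, Ye and Zhang [1] develop a directional version of the first-order approach. The value function approach is refined in [2, 3, 5], and Henrion and Surowiec [12] show that partial calmness is restrictive for convex lower levels.

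The qualification conditions for (1) just listed are independent of $F$. They therefore say nothing about a feasible set on which even one objective has a minimizer without multipliers. This happens for simple convex polynomial lower levels, whose response can behave like $|x|^{2/3}$.

Our main result, Theorem 3.2, applies to such feasible sets. It allows a nontrivial set $Z$ of abnormal multipliers, and its hypotheses can be checked from derivatives at $(\bar x,\bar y)$, the cone $N_X(\bar x)$, and the data on the slice $\{\bar x\}\times(\bar y+Z)$. They hold trivially if $Z=\{0\}$, which is the condition of [4]. In Example 4.1 the theorem applies although calmness, the Guignard condition, asymptotic regularity and partial calmness all fail.

We work with inequality constraints satisfying the linear independence constraint qualification (LICQ), with Lipschitz second derivatives, and with convexity in $y$ for all $x$ near $\bar x$. Within this class our theorem strictly extends [4, Theorem 3.5]. We do not treat abstract sets $K(x)$ or nonsmooth data. Our hypotheses are also not implied by calmness or partial calmness.

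Section 2 collects the tools, chiefly an estimate for Bregman distances. Section 3 proves the main theorem and shows that none of its three hypotheses can be omitted. Section 4 treats fully convex lower levels and proves a converse.

## 2 Tools from Variational and Convex Analysis

Norms are Euclidean, and $\mathbb B_\rho$ is the closed ball of radius $\rho$ about the origin. A vector $v$ is a *regular normal* to a closed set $X$ at $x$ if $\langle v,x'-x\rangle\le o(|x'-x|)$ for $x'\in X$. The *limiting normal cone* $N_X(x)$ consists of the limits of regular normals at points of $X$ tending to $x$. We use four known facts.

* **(F1)** The map $N_X$ has closed graph, and limiting normals are limits of proximal normals. If $N_{X_1}(x)\cap(-N_{X_2}(x))=\{0\}$, then $N_{X_1\cap X_2}(x)\subseteq N_{X_1}(x)+N_{X_2}(x)$. See [20, 6.6, 6.18, 6.42].
* **(F2)** Let $T$ be compact and let $\psi$ be of class $C^1$. If $x$ locally minimizes $\max_{s\in T}\psi(\cdot,s)$ on $X$, then $-N_X(x)$ contains a convex combination of gradients $\nabla_x\psi(x,s)$ at maximizers $s$. See [20, 8.15, 10.31].
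* **(F3)** If $\Omega$ is a finite union of convex polyhedra and $\Lambda$ is linear, then $N_{\Lambda^{-1}(\Omega)}(q)\subseteq\Lambda^TN_\Omega(\Lambda q)$. See [19] and [11, Theorem 4.1].
* **(F4)** For every matrix $H$ there is $c$ such that the distance from $e$ to a nonempty polyhedron $\{z:Hz\le a\}$ is at most $c|(He-a)^+|$, for all $a$ and $e$. See [13].

**Lemma 2.1** *Let $P$ be a finite union of nonempty convex polyhedra, and let $P^\infty$ be the union of their recession cones. If a closed cone $\mathcal M$ contains $N_P(q)$ for every $q\in P$, then it contains $N_{P^\infty}(0)$.*

**Proof:** The sets $\varepsilon P$ converge to $P^\infty$ in the Hausdorff distance as $\varepsilon\downarrow0$. Let $v$ be a proximal normal to $P^\infty$ at $q$, scaled so that $q$ is the unique point of $P^\infty$ nearest to $q+v$. Points $q_\varepsilon\in\varepsilon P$ nearest to $q+v$ then converge to $q$. Since $q+v-q_\varepsilon\in\mathcal M$, we get $v\in\mathcal M$. Now apply (F1). □

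Next let $L(x,y)$ have Lipschitz second derivatives near the origin and be convex in $y$ for all $x$ near $0$. Put $A=\nabla^2_{yy}L(0)$ and $B=\nabla^2_{xy}L(0)\in\mathbb R^{m\times n}$. For $q=(x,y)$ define the Bregman distance
$$D(q;e)=L(x,y+e)-L(x,y)-\langle\nabla_yL(x,y),e\rangle\ge0 .$$

**Lemma 2.2** *There is $c>0$ such that, for all small $q$ and $e$, with $D=D(q;e)$,*
$$|\nabla_qD|\le c\sqrt{|e|D},\qquad |\nabla_eD|\le c\sqrt D,\tag{2}$$
$$|Ae|+|\nabla_xL(x,y+e)-\nabla_xL(x,y)-B^Te|\le c\big(\sqrt D+|q||e|\big).\tag{3}$$
*If moreover $Az_2=0$ and $|e|,|z_1|,|z_2|\le\rho$ with $\rho$ small, then*
$$\sqrt{D(0;z_1)}\le\sqrt{D(q;e)}+c|e-z_1-z_2|+c\sqrt\rho\,(|q|+|z_2|).\tag{4}$$

**Proof:** Suppose that $\phi\ge0$ has an $\ell$-Lipschitz gradient on a ball of radius $r$ about $a$, and that $\phi(a)\le\ell r^2/2$. Then $0\le\phi(a)-s|\nabla\phi(a)|+\ell s^2/2$ for $0\le s\le r$. Optimizing in $s$ gives
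$$|\nabla\phi(a)|^2\le2\ell\phi(a).\tag{5}$$

Let $\ell_0>0$ be a Lipschitz constant of $\nabla^2L$. We have
$$\nabla_qD=\nabla L(x,y+e)-\nabla L(x,y)-\nabla^2L(x,y)(0,e).\tag{6}$$
This is a $2\ell_0|e|$-Lipschitz function of $q$. Since $D=O(|e|^2)$, inequality (5) applies to $D(\cdot\,;e)$ on a ball of fixed radius, and it gives the first estimate in (2). Applying (5) to $D(q;\cdot)$ gives the second.

Now $\nabla_eD=\nabla_yL(x,y+e)-\nabla_yL(x,y)$ and $\nabla^2L(q)(0,e)=(B^Te,Ae)+O(|q||e|)$. Hence (2) and (6) imply (3).

By (2), the function $\sqrt D$ is $c\sqrt{|e|}$-Lipschitz in $q$ and $c$-Lipschitz in $e$. To see this, differentiate $\sqrt{D+\varepsilon}$ and let $\varepsilon\downarrow0$. If $Az_2=0$, then (2) and (6) also give
$$|\langle\nabla_eD(0;e'),z_2\rangle|=|\langle\nabla_eD(0;e')-Ae',z_2\rangle|\le c\sqrt{|e'|D(0;e')}\,|z_2|$$
for small $e'$. Moving along segments from $(q;e)$ to $(0;e)$, then to $(0;z_1+z_2)$, and then to $(0;z_1)$ yields (4). □

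**Remark 2.1** Inequality (5) is classical; see Glaeser [9]. Related interactions between convexity and higher smoothness appear in Kiselman's work on shadows of convex bodies [14] and in Nesterov's bounds on third derivatives [18]. Here (5) is applied to the Bregman distance as a function of its base point. The linearization error (6) is then small compared with $\sqrt D$, which may itself be much smaller than $|e|$.

## 3 Degenerate partially convex lower-level problems

Let $K(x)=\{y:g_i(x,y)\le0,\ i=1,\dots,p\}$, and let $(\bar x,\bar y)$ be feasible for (BPO). Denote by $I$ the set of constraints active at this point. The *standing assumptions* are the following.

* The set $X$ is closed and $F$ is of class $C^1$.
* The functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for all $x$ near $\bar x$.
* The functions $f$ and $g_i$ have Lipschitz second derivatives near $(\bar x,\bar y)$.
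* LICQ holds: the vectors $\nabla_yg_i(\bar x,\bar y)$, $i\in I$, are linearly independent.

Let $\bar\beta\in\mathbb R^I_+$ be the lower-level Lagrange multiplier. Put $I_+=\{i\in I:\bar\beta_i>0\}$, $I_0=I\setminus I_+$ and $L=f+\langle\bar\beta,g_I\rangle$. With derivatives taken at $(\bar x,\bar y)$, set
$$A=\nabla^2_{yy}L,\qquad B=\nabla^2_{xy}L,\qquad G=(G_x,G_y)=\nabla g_I .$$
Let $G_+$ consist of the rows of $G_y$ indexed by $I_+$, and write
$$\Delta(z)=L(\bar x,\bar y+z)-L(\bar x,\bar y)\ge0 .$$

Define
$$\Omega=\{(a,b)\in\mathbb R^I\times\mathbb R^I:\ a_i=0\ (i\in I_+),\quad a_i\le0\le b_i,\ a_ib_i=0\ (i\in I_0)\}.$$
A pair $(\zeta,\sigma)$ belongs to $N_\Omega(0)$ exactly when $\sigma_i=0$ for $i\in I_+$ and, for each $i\in I_0$, either $\zeta_i\sigma_i=0$ or $\zeta_i>0>\sigma_i$. Finally, put
$$Z=\{z:Az=0,\ G_+z=0,\ B^Tz\in N_X(\bar x)\},\qquad Z_c=\{z\in Z:G_yz\le0\}.$$
Thus $Z_c$ consists of the elements of $Z$ that are critical directions of the follower's problem.

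We first write (1) explicitly. The normal cone computation is standard; compare [17].

**Lemma 3.1** *System (1) is equivalent to the following system in $(z,\zeta,\gamma)$:*
$$\begin{gathered}
\alpha\nabla_xF-B^Tz+G_x^T\zeta+\gamma=0,\qquad \alpha\nabla_yF-Az+G_y^T\zeta=0,\\
(\zeta,G_yz)\in N_\Omega(0),\qquad\gamma\in N_X(\bar x).
\end{gathered}\tag{7}$$
*For $\alpha=0$ its solutions are the triples $(z,0,B^Tz)$ with $z\in Z$. In particular, the qualification condition of [4, Theorem 3.5] means that $Z=\{0\}$.*

**Proof:** Locally, $\operatorname{gph}N_K$ is the image of $\{(x,y,\beta):(g_I(x,y),\beta-\bar\beta)\in\Omega\}$ under the map $(x,y,\beta)\mapsto(x,y,\nabla_yg_I(x,y)^T\beta)$. By LICQ, this map is a $C^1$ embedding and $(g_I,\beta)$ is a submersion. A change of coordinates [20, 6.7] shows that $(u,w,z)$ is a limiting normal exactly when
$$u=G_x^T\zeta-(B-\nabla^2_{xy}f)^Tz,\qquad w=G_y^T\zeta-(A-\nabla^2_{yy}f)z$$
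for some $\zeta$ with $(\zeta,G_yz)\in N_\Omega(0)$. Substitution gives (7).

If $\alpha=0$, then $\langle Az,z\rangle=\langle\zeta,G_yz\rangle\le0$. Since $A$ is positive semidefinite, $Az=0$. LICQ gives $\zeta=0$, and hence $\gamma=B^Tz$ and $z\in Z$. Conversely, every such triple solves (7) with $\alpha=0$. □

We replace the condition $Z=\{0\}$ by three hypotheses, each of which it implies.

* **(A1)** $B^Tz=0$ for every $z\in Z$.
* **(A2)** Either $S(\bar x)\cap(\bar y+Z)=\{\bar y\}$, or $\operatorname{dist}(\bar y,S(x))\to0$ as $x\to\bar x$ in $X$.
* **(A3)** There is $\kappa\ge0$ such that $F(\bar x,\bar y+z)-F(\bar x,\bar y)\le\kappa\sqrt{\Delta(z)}$ for all small $z\in Z_c$.

Hypothesis (A1) says that $\gamma=0$ for all abnormal multipliers, so it is automatic when $\bar x$ is interior to $X$. Under (A1), $Z$ is the subspace $\ker A\cap\ker B^T\cap\ker G_+$.

In the proofs below we translate $(\bar x,\bar y)$ to the origin. The linearized lower-level optimality system is
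$$\mathcal L=\{(h,d,b):\ Ad+Bh+G_y^Tb=0,\ (G(h,d),b)\in\Omega\}.$$
The next theorem approximates its solutions by feasible points, up to a displacement in $Z$. That displacement may be much larger than the step itself.

**Theorem 3.1** *Let $(\bar x,\bar y)=(0,0)$, and let the standing assumptions, (A1) and (A2) hold. There is a constant $c$ such that every sufficiently small $\rho>0$ admits $t_\rho>0$ with the following property. If $(h,d,b)\in\mathcal L$, $h\in X$ and $0<t:=|(h,d,b)|\le t_\rho$, then there are $x\in X$, $y\in S(x)$, $z_1\in Z_c$ and $z_2\in Z$ with*
$$\begin{gathered}
|x-h|+|y-d-z_1-z_2|+\sqrt{\Delta(z_1)}\le c\sqrt\rho\,t,\\
|z_1|\le c\rho,\qquad|z_2|\le ct,\qquad G(h,d+z_2)\le0 .
\end{gathered}\tag{8}$$

**Proof:** The constants $c$, and those in $O(\cdot)$, do not depend on $\rho$ or on $(h,d,b)$. We fix a small $\rho$ and then take $t\le\rho$ sufficiently small.

*Step 1: localization.* Complete $G_y$ to a nonsingular matrix by adding rows $Q$. The implicit function theorem gives a $C^2$ map $Y(x,s)$ that inverts $y\mapsto(g_I(x,y),Qy)$ near the origin. Fix a small $r_0>0$ and put $T=\{s\in\mathbb B_{r_0}:s_I\le0\}$. For $x$ near $0$, the set $Y(x,T)$ lies in $K(x)$ and contains all points of $K(x)$ in a fixed neighborhood of $0$. We take $\rho$ so small that this neighborhood contains $\mathbb B_{3\rho}$.

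Define
$$\pi(y)=\operatorname{dist}(y,\mathbb B_\rho)^2,\qquad \Phi(x,s)=f(x,Y(x,s))+\pi(Y(x,s)).$$
Let $S_\rho(x)$ be the convex set of minimizers of $f(x,\cdot)+\pi$ on $K(x)$.

Every minimizer $s$ of $\Phi(0,\cdot)$ on $T$ satisfies $Y(0,s)\in S(0)\cap\mathbb B_\rho$. By compactness, if $x$ is close enough to $0$, every minimizer $s$ of $\Phi(x,\cdot)$ on $T$ satisfies $|Y(x,s)|<2\rho$. The point $Y(x,s)$ is then a local minimizer of a convex problem, so it belongs to $S_\rho(x)$.

*Step 2: a comparison point.* Put $a=G(h,d)$, $\hat s=(a,Qd)$ and $\beta=\bar\beta+b$. For small $t$ we have $\hat s\in T$, $\beta\ge\bar\beta/2$ and $\langle\beta,a\rangle=0$.

For $|x-h|\le t$ let $\hat y=Y(x,\hat s)$ and $q=(x,\hat y)$. Then $g_I(q)=a$, $|q|\le ct$ and $|\hat y|<\rho$. With $E=\nabla_xY(0,0)$, Taylor's formula and the equation defining $\mathcal L$ give
$$\begin{aligned}
\hat y&=d+E(x-h)+O(t^2),\\
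r&:=\nabla_yf(q)+\nabla_yg_I(q)^T\beta=(B+AE)(x-h)+O(t^2).
\end{aligned}\tag{9}$$

Define
$$\Gamma(x)=\max_{s\in T}\,[\Phi(x,\hat s)-\Phi(x,s)]\ge0 .$$
Take any $y\in S_\rho(x)\cap\mathbb B_{2\rho}$ and put $e=y-\hat y$. Let $D_f,D_i\ge0$ be the Bregman distances of $f$ and $g_i$ at $(q;e)$. Since $\langle\beta,g_I(q)\rangle=0$,
$$-\langle r,e\rangle=\Gamma(x)+\pi(y)+D_f+\sum_{i\in I}\beta_i\big(D_i+|g_i(x,y)|\big).$$
The Bregman distance of $L$ is $D=D_f+\sum_i\bar\beta_iD_i$. Therefore
$$\Gamma(x)+\pi(y)+D(q;e)+\sum_{i\in I_+}\big(D_i+|g_i(x,y)|\big)\le-c\langle r,e\rangle .\tag{10}$$
At $x=h$, relations (9) and (10) give $\Gamma(h)\le c\rho t^2$.

*Step 3: choice of the leader's decision.* Let $x$ minimize $\Gamma(x)+|x-h|^2$ over $X\cap(h+\mathbb B_t)$. Then
$$|x-h|\le c\sqrt\rho\,t<t .\tag{11}$$
By (F2), there are finitely many points $y_k=Y(x,s_k)\in S_\rho(x)\cap\mathbb B_{2\rho}$ and convex weights $\lambda_k$ such that
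$$\gamma:=\sum_k\lambda_k[\nabla_x\Phi(x,s_k)-\nabla_x\Phi(x,\hat s)]-2(x-h)\in N_X(x).$$
Put $y=\sum_k\lambda_ky_k\in S_\rho(x)\cap\mathbb B_{2\rho}$, $e_k=y_k-\hat y$ and $e=y-\hat y$. Also put
$$M_k=-\langle r,e_k\rangle\ge0,\qquad M=-\langle r,e\rangle=\sum_k\lambda_kM_k,\qquad \delta=\sqrt M+\sqrt\rho\,t .$$
We claim that
$$|Ae|+|G_+e|+|(a+G_ye)^+|\le c\delta,\tag{12}$$
$$|\gamma-B^Te|\le c\delta .\tag{13}$$

The bound on $Ae$ follows from (3) and (10). For $i\in I$,
$$a_i+\langle\nabla_yg_i(q),e\rangle=g_i(x,y)-D_i\le0 .$$
For $i\in I_+$ we have $a_i=0$, and this quantity is at least $-cM$ by (10). Replacing $\nabla_yg_i(q)$ by $\nabla_yg_i(0)$ changes it by $O(\rho t)$. Since $M\le1$ for small $t$, (12) follows.

To prove (13), use the identity $g_I(x,Y(x,s))=s_I$. With $y'=Y(x,s)$, it gives
$$\nabla_x\Phi(x,s)=\nabla_xL(x,y')+\nabla_xY(x,s)^T\big(\nabla_yL(x,y')+\nabla\pi(y')\big).$$
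By (2) and (10),
$$|\nabla_yL(x,y_k)-\nabla_yL(q)|\le c\sqrt{M_k},\qquad |\nabla\pi(y_k)|=2\sqrt{\pi(y_k)}\le c\sqrt{M_k}.$$
Moreover, $\nabla\pi(\hat y)=0$, $|\nabla_yL(q)|\le ct$ and $|\nabla_xY(x,s_k)-\nabla_xY(x,\hat s)|\le c\rho$. Together with (3), these estimates yield
$$\nabla_x\Phi(x,s_k)-\nabla_x\Phi(x,\hat s)=B^Te_k+O\big(\sqrt{M_k}+\rho t\big).$$
Averaging, and using (11) and the concavity of the square root, we obtain (13).

Let $W=\ker A\cap\ker G_+$. By (A1), the subspace $B^TW$ meets $N_X(0)$ only at $0$. Since $N_X$ has closed graph, there is $c$ such that
$$|v|\le c\operatorname{dist}(v,N_X(x'))\quad\text{for all }v\in B^TW\text{ and all }x'\in X\text{ near }0 .$$
By (12), $e$ is within $c\delta$ of some $e_W\in W$. Apply the last inequality to $v=B^Te_W$ and use (13). This gives $|B^Te|\le c\delta$.

Now (9) and (11) imply
$$M\le|x-h|\big(|B^Te|+c|Ae|\big)+c\rho t^2\le c\sqrt\rho\,t\big(\sqrt M+\sqrt\rho\,t\big).$$
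Consequently
$$\delta+|B^Te|\le c\sqrt\rho\,t .\tag{14}$$

*Step 4: decomposition.* The polyhedron $R=\{z\in Z:a+G_yz\le0\}$ contains $0$ and has recession cone $Z_c$. By (12), (14) and (F4), there is $z\in R$ with $|e-z|\le c\sqrt\rho\,t$.

A polyhedron is the sum of its recession cone and the convex hull of one point from each minimal face. The minimal faces of $R$ have the form $\{z\in Z:(a+G_yz)_J=0\}$ with $J\subseteq I$. Their points of least norm therefore have norm at most $c|a|$.

Thus $z=z_1+z_2$ with $z_1\in Z_c$, $z_2\in R$ and $|z_2|\le ct$. In particular $|z_1|\le c\rho$. The bound on $y-d-z_1-z_2$ follows from (9) and (11). Since $\Delta(z_1)=D(0;z_1)$, the bound on $\sqrt{\Delta(z_1)}$ follows from (4), (10) and (14). This proves (8).

*Step 5: feasibility.* Under the second alternative in (A2), the set $S(x)$ meets $\mathbb B_\rho$ for small $t$. Then $S_\rho(x)=S(x)\cap\mathbb B_\rho$, so $y\in S(x)$.

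Under the first alternative, keep $\rho$ fixed and consider any sequence of triples with $t\to0$. We have $y\in K(x)\cap\mathbb B_{2\rho}$ and $f(x,y)\le f(q)$, so every cluster point of the corresponding points $y$ lies in $S(0)$. By (8) it also lies in $Z$, and hence it equals $0$. Thus $|y|<\rho$ whenever $t$ is small enough. The point $y$ then locally minimizes $f(x,\cdot)$ on $K(x)$, and convexity gives $y\in S(x)$. □

We can now prove the main result.

**Theorem 3.2** *Let $(\bar x,\bar y)$ be a local solution of (BPO) at which the standing assumptions and (A1)–(A3) hold. Then (7), and equivalently (1), has a solution with $\alpha=1$.*

**Proof:** All gradients of $F$ are taken at $(\bar x,\bar y)=(0,0)$. Consider the tilted linearized system
$$P=\{(h,d,b):\ Ad+Bh+G_y^Tb=\nabla_yF,\ (G(h,d),b)\in\Omega\}.$$

*Step 1: $P$ is nonempty.* For $z\in Z_c$ we have $\Delta(\tau z)=O(\tau^3)$ as $\tau\downarrow0$. Hence (A3) implies $\langle\nabla_yF,z\rangle\le0$. By Farkas' lemma, there are $h$, $v$ and $\nu$ such that
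$$\nabla_yF=Av+Bh+G_y^T\nu,\qquad \nu_i\ge0\quad(i\in I_0).$$
For this $h$, minimize
$$\tfrac12\langle Ad,d\rangle+\langle Bh-\nabla_yF,d\rangle=\tfrac12\langle Ad,d\rangle-\langle Av,d\rangle-\langle\nu,G_yd\rangle$$
over $d$, subject to $G(h,d)_i=0$ for $i\in I_+$ and $G(h,d)_i\le0$ for $i\in I_0$. This convex quadratic program is feasible by LICQ. It is bounded below because $-\langle\nu,G_yd\rangle\ge\langle\nu,G_xh\rangle$ on its feasible set. It therefore has a solution $d$ with a Lagrange multiplier $b$, and $(h,d,b)\in P$.

*Step 2: a regular normal.* The set $P$ is the union of the convex polyhedra $P_J$, $I_+\subseteq J\subseteq I$, obtained by requiring $G(h,d)_i=0$ for $i\in J$ and $b_i=0$ for $i\notin J$. Let $P^\infty\subseteq\mathcal L$ be the union of the recession cones of the nonempty $P_J$.

Take $(h,d,b)$ in the recession cone of a nonempty $P_J$, with $h\in X$ and norm $t\in(0,t_\rho]$. Let $x,y,z_1,z_2$ be given by Theorem 3.1. Since $G(h,d)_J=0$, we have $(G_yz_2)_J\le0$. Choosing any $(h',d',b')\in P_J$ and using $z_2\in Z$, we find
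$$\langle\nabla_yF,z_2\rangle=\langle b',G_yz_2\rangle=\sum_{i\in J\cap I_0}b_i'(G_yz_2)_i\le0 .\tag{15}$$

The points $(x,y)$ and $(0,z_1)$ have norm at most $c\rho$ and are at distance at most $ct$. Let $\omega$ be a local modulus of continuity of $\nabla F$. Local optimality, the mean value theorem, (A3), (8) and (15) give, for small $\rho$,
$$\begin{aligned}
0\le F(x,y)-F(0,0)&\le\kappa\sqrt{\Delta(z_1)}+\langle\nabla F,(x,y-z_1)\rangle+c\,\omega(c\rho)\,t\\
&\le\langle\nabla F,(h,d)\rangle+c\big(\sqrt\rho+\omega(c\rho)\big)t .
\end{aligned}$$
Here $\rho$ can be taken arbitrarily small. Hence $(-\nabla F,0)$ is a regular normal to $P^\infty\cap(X\times\mathbb R^m\times\mathbb R^I)$ at the origin.

*Step 3: multipliers.* Since $\Omega$ is a closed cone, all its normal cones lie in $N_\Omega(0)$. By (F3), all normal cones to $P$ lie in
$$\mathcal M=\big\{(-B^Tz+G_x^T\zeta,\ -Az+G_y^T\zeta,\ \sigma-G_yz):\ z\in\mathbb R^m,\ (\zeta,\sigma)\in N_\Omega(0)\big\}.$$
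This set is a finite union of polyhedral cones, so it is closed. Lemma 2.1 gives $N_{P^\infty}(0)\subseteq\mathcal M$.

If $(-\gamma,0,0)\in\mathcal M$ and $\gamma\in N_X(0)$, then (7) holds with $\alpha=0$. Lemma 3.1 and (A1) give $\gamma=0$. The intersection rule in (F1) therefore applies and yields
$$(-\nabla_xF,-\nabla_yF,0)\in\mathcal M+N_X(0)\times\{0\}\times\{0\}.$$
This is (7) with $\alpha=1$. □

In two cases, (A3) is a condition on derivatives at a single point.

**Corollary 3.1** *Let the standing assumptions, (A1) and (A2) hold at a local solution. Suppose that one of the following holds:*

*i) $F(\bar x,\cdot)$ is concave, for instance affine;*

*ii) $\nabla_yF(\bar x,\cdot)$ is Lipschitz near $\bar y$, and $\Delta(z)\ge\eta|z|^4$ for some $\eta>0$ and all small $z\in Z_c$.*

*Then (1) has a solution with $\alpha=1$ provided that*
$$\langle\nabla_yF(\bar x,\bar y),z\rangle\le0\quad\text{for all }z\in Z_c .\tag{16}$$
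*If $I_0=\emptyset$, condition (16) is also necessary for such a solution to exist.*

**Proof:** Under (16), the left side of (A3) is nonpositive in case i) and at most $c|z|^2$ in case ii). Thus Theorem 3.2 applies. If $I_0=\emptyset$, the second equation in (7) with $\alpha=1$ shows that $\nabla_yF$ is orthogonal to $Z$. □

**Remark 3.1** Passing from a polyhedral linearization to multipliers is a known technique; see [6]. Tilting the follower's objective by the leader's gradient is a linear version of Molodtsov's device for pessimistic problems; see [15]. The new step is Theorem 3.1, which takes the place of the Guignard condition.

**Example 3.1** In each problem below the origin is a local solution, but the first equation in (7) cannot hold with $\alpha=1$. Unless stated otherwise, there are no constraints.

*a) Hypothesis (A1) cannot be omitted.* Let $X=\{x\in\mathbb R^2:x_2=|x_1|^{3/2}\}$, $f=y^4/4-x_2y$ and $F=y^2+x_1/2$. On $X$ the response is $y=|x_1|^{1/2}$. We have $B=(0,-1)$, $N_X(0)=\{0\}\times\mathbb R$ and $Z=\mathbb R$. Both (A2) and (A3) hold.

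*b) Hypothesis (A2) cannot be omitted.* Let $f=x^2y$, $K(x)=[-1,1]$ and $F=x$. All feasible points near the origin have $x=0$. Here $B=0$, and (A1) and (A3) hold.

*c) The exponent in (A3) cannot be lowered.* For an integer $k\ge2$, let $f=y^{2k}/(2k)-x^2y$ and $F=y^{k-1}+x$. The response $y=|x|^{2/(2k-1)}$ satisfies $y^{k-1}\ge|x|$ for small $x$. Hypotheses (A1) and (A2) hold. So does (A3) with the exponent $1/2$ replaced by $(k-1)/(2k)$, which tends to $1/2$.

*d) Convexity is needed, even when the follower has only one stationary point.* Let $f=(y_1-y_2^2)^2/2+y_2^6/6-x^2y_2$ and $F=y_1+x$. The response is $(|x|^{4/5},|x|^{2/5})$, and $Z=\{0\}\times\mathbb R$. All of (A1)–(A3) hold.

## 4 Degenerate fully convex lower-level problems

Now let $f$ and all $g_i$ be convex in $(x,y)$. Then $\nabla^2L(\bar x,\bar y)$ is positive semidefinite, so $Az=0$ implies $B^Tz=0$. Hence (A1) is automatic, and
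$$Z_c=\{z:\ Az=0,\ G_+z=0,\ G_yz\le0\}$$
depends only on the follower's problem at $\bar x$. For affine constraints and $X=\mathbb R^n$ we can also dispense with LICQ.

**Theorem 4.1** *Let $(\bar x,\bar y)$ be a local solution of (BPO), with $F$ of class $C^1$. Let $f$ and $g_i$ be jointly convex, with Lipschitz second derivatives near this point. Suppose that one of the following holds:*

*i) $X$ is closed and LICQ holds;*

*ii) $X=\mathbb R^n$, all $g_i$ are affine, and $\bar\beta$ is any lower-level multiplier.*

*If (A2) and (A3) hold, then (7) has a solution with $\alpha=1$.*

**Proof:** Case i) follows from Theorem 3.2. In case ii) we first verify the conclusion of Theorem 3.1, taking $x=h$ and $\hat y=d$. Since $g$ is affine, $g_I(h,d)=a$ and $d\in K(h)$ for small $t$.

Let $y$ minimize $f(h,\cdot)+\pi$ on $K(h)\cap\mathbb B_{3\rho}$. As $t\to0$, all cluster points of such minimizers lie in $S(0)\cap\mathbb B_\rho$. Thus $|y|<2\rho$ and $y\in S_\rho(h)$ for small $t$.

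Put $e=y-d$ and $\Gamma(h)=f(h,d)-f(h,y)-\pi(y)\ge0$. The derivations of (10) and (12) apply unchanged. Now $r=O(t^2)$, so $M=-\langle r,e\rangle\le c\rho t^2$. Also $|B^Te|\le c|Ae|$, because $\ker A\subseteq\ker B^T$. This gives (14), and Steps 4 and 5 do not use LICQ.

In the proof of Theorem 3.2, LICQ was used in two further places. In Step 1 we may now take $h=0$, since the range of $B$ lies in that of $A$; then $d=0$ is feasible for the quadratic program. In Step 3 no intersection rule is needed, because $X=\mathbb R^n$. □

**Remark 4.1** Theorem 4.1 uses neither the partial calmness nor the compactness assumed in [4, Theorem 4.2]. Its conclusion contains second derivatives. The rule for smooth data in [4, Corollary 4.1] implies (7) with $z=0$, and Example 4.1 below shows that one cannot always take $z=0$.

The next theorem shows that, under LICQ and uniqueness, (16) is the weakest sufficient condition on the data at $\bar x$ for two classes of objectives.

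**Theorem 4.2** *Let $f_0$ and the components of $g_0$ be convex on $\mathbb R^m$, with Lipschitz second derivatives near $\bar y$. Let $\bar y$ be the unique minimizer of $f_0$ on $\{g_0\le0\}$, and let LICQ hold there. Define $Z_c$ and $\Delta$ from these data. Let $F_0$ be convex and of class $C^1$. Assume that either $F_0$ is affine, or $\nabla F_0$ is Lipschitz near $\bar y$ and $\Delta(z)\ge\eta|z|^4$ for some $\eta>0$ and all small $z\in Z_c$. Then the following are equivalent:*

*i) $\langle\nabla F_0(\bar y),z\rangle\le0$ for all $z\in Z_c$.*

*ii) System (1) is solvable with $\alpha=1$ for every problem (BPO) that has a fully convex lower level, satisfies the standing assumptions at a local solution $(\bar x,\bar y)$, and has $(F,f,g)(\bar x,\cdot)=(F_0,f_0,g_0)$ near $\bar y$.*

**Proof:** For a problem as in ii), $\bar y$ is an isolated point of the convex set $S(\bar x)$. Thus $S(\bar x)=\{\bar y\}$, and Corollary 3.1 shows that i) implies ii).

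Suppose that i) fails. Choose $z\in Z_c$ with $\langle\nabla F_0(\bar y),z\rangle=2$, and put $s(y)=\langle\nabla F_0(\bar y),y-\bar y\rangle$. By LICQ there is a feasible arc $y(\tau)=\bar y+\tau z+O(\tau^2)$, $\tau\ge0$, on which the constraints indexed by $I$ take the values $\tau G_yz$. Since $G_+z=0$ and $Az=0$, for small $\tau$ we have
$$f_0(y(\tau))-f_0(\bar y)=\Delta(y(\tau)-\bar y)\le c\tau^3,\qquad s(y(\tau))\ge\tau .$$

Define a finite convex function on $\mathbb R^2$ by
$$\chi(x,s)=\max_{|r|\le1}\,[2rx-r^2(1+s)]\ge0 .$$
It equals $x^2/(1+s)$ near the origin. Taking $r=x$ shows that $\chi(x,s)\ge x^2(1-s)$ for $|x|\le1$. Choose $\theta>0$ with $c\theta^2\le1/4$, and set
$$X=\mathbb R,\qquad g(x,y)=g_0(y),\qquad f(x,y)=f_0(y)+\chi(x,s(y)),\qquad F(x,y)=F_0(y)+\theta x/4 .$$
These data agree with the given ones near $\bar y$ at $\bar x=0$, and $S(0)=\{\bar y\}$.

For small $x\ne0$ and $y\in S(x)$, compare $y$ with $y(\tau)$, where $\tau=\theta|x|$. This gives
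$$x^2(1-s(y))\le f(x,y)-f_0(\bar y)\le c\tau^3+x^2(1-\tau/2)\le x^2(1-\tau/4).$$
Hence $s(y)\ge\theta|x|/4$. By convexity of $F_0$,
$$F(x,y)-F(0,\bar y)\ge s(y)+\theta x/4\ge0 .$$
So $(0,\bar y)$ is a local solution. However, $B=0$, $G_x=0$ and $N_X(0)=\{0\}$. The first equation in (7) with $\alpha=1$ would give $\theta=0$. Thus ii) fails. □

**Example 4.1** Let $X=\mathbb R$, $K(x)=\mathbb R^2$, and
$$f=\tfrac12(y_1-x)^2+\tfrac12y_1^2-\tfrac14y_1^2y_2+\tfrac14|y|^4,\qquad F=2y_1-x+y_2|y_2| .$$
The Hessian of the last three terms of $f$ dominates the positive semidefinite matrix
$$\begin{pmatrix}1-y_2/2+y_2^2&-y_1/2\\-y_1/2&y_1^2\end{pmatrix}.$$
Thus the lower level is fully convex. The graph of $S$ is given by
$$x=y_1\big(2-y_2/2+|y|^2\big),\qquad y_1^2\big(\tfrac14-y_2\big)=y_2^3 .$$
Near the origin, $y_2\ge0$ on this graph, and both $|x|$ and $|y_1|$ are of order $y_2^{3/2}$. Hence $S(0)=\{0\}$ and $F=y_2^2+O(y_2^{5/2})$ on the graph. The origin is therefore a strict local solution.

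Here $A=\operatorname{diag}(2,0)$, $B=(-1,0)^T$, $Z=Z_c=\{0\}\times\mathbb R$ and $\Delta(0,\tau)=\tau^4/4$. So (A3) holds with $\kappa=2$, and Theorem 4.1 applies. Indeed, $z=(1,0)$ solves (7) with $\alpha=1$, whereas $z=0$ does not.

The earlier conditions fail at this point.

* The objective $y_2$ also has a local minimum at the origin on the same feasible set, and it admits no multiplier. Therefore no qualification condition that guarantees (1) independently of the objective can hold. This excludes the condition of [4, Theorem 3.5], calmness of the constraint system, the Guignard condition and asymptotic regularity.
* At $x=0$, $y=(-\tau,0)$ with $\tau>0$, we have $F=-2\tau$, while $f$ exceeds its optimal value by $O(\tau^2)$. Thus partial calmness fails.
* At $x=0$, $y=(0,-\tau)$ with $\tau>0$, we have $F=-\tau^2$ and $|\nabla_yf|=\tau^3$. Thus no multiple of the stationarity residual is an exact penalty for $F$.
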